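# Sharp thresholds for comparing censored hypergraphs of different orders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Yuan, Zhao and Zhao found the threshold for exact recovery in the censored $m$-uniform hypergraph block model, and concluded from its growth that community detection gets harder as $m$ increases. We determine how far this comparison extends from exact recovery to all statistical tasks. Place two models of orders $m>m'\ge3$ at the same fraction $\tau$ of their thresholds, and ask whether a sample of one can be turned into a sample of the other with the same unknown labels. Order $m$ simulates order $m'$ if $\tau>1/3$, and does not if $\tau<1/3$. In the opposite direction the sharp threshold is an explicit constant $\tau^*\in(1/3,3/8)$. Between the two thresholds, the larger hyperedges are therefore strictly more informative. The same constant $\tau^*$ is the sharp threshold for a censored hypergraph to be asymptotically equivalent to a censored graph.

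## 1 Introduction

In community detection one observes a network generated from hidden node labels and tries to learn the labels. At logarithmic degree the basic limits are well understood. The exact recovery threshold is known for graphs [2, 3] and hypergraphs [10, 12, 20], and so is the exponent of the smallest number of misclassified nodes [6, 19]. All these answers come from one calculation, in which the label of a single node is tested while an oracle supplies the other labels. Sharp results are also known for spectral and semidefinite algorithms applied to the similarity matrix of a hypergraph [11].

In a censored network the status of most edges is missing. Exact recovery in censored graphs was studied in [1, 9], and in censored hypergraphs with symmetric noise in [4]. Yuan, Zhao and Zhao [18] obtained the threshold $I_m(p,q)$ for general noise. Since it increases with $m$, they observe that a censored hypergraph is harder than a censored graph.

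We ask whether $m$ has any effect beyond this change of scale. If two models are placed at the same fraction of their thresholds, their single-node tests coincide, so error exponents cannot tell them apart. Above the threshold the models are interchangeable, because one can recover the labels and draw a new sample. We find exactly how far below the threshold this remains true. We also show that, among hypergraphs, it is the smaller order that falls behind first.

The comparison is made with Le Cam's deficiency [14]. The closest earlier results we know of are [8] and [16]. The first matches the mutual information of a block model with that of a Gaussian model up to $o(n)$. The second orders repeated experiments on a single binary parameter by their Rényi divergences. Neither addresses the interactions between nodes that produce the thresholds below.

### 1.1 The censored hypergraph block model

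Fix $0<q<p<1$ and let $\sigma$ be uniform on $\{\pm1\}^n$. A set of nodes is *monochromatic* if its labels agree.

**Definition 1.1** ([18]). In $\mathcal H_m(n,p,q,\alpha)$, each $m$-subset of $[n]$ independently has status $1$ with probability $p$ if it is monochromatic and with probability $q$ if it is not. Otherwise it has status $0$. Each status is revealed independently with probability $\alpha=t\log n/n^{m-1}$.

Put $p_1=p$, $p_0=1-p$, $q_1=q$, $q_0=1-q$ and
$$r(s)=\sum_{a\in\{0,1\}}\left(p_a+q_a-p_a^{s}q_a^{1-s}-p_a^{1-s}q_a^{s}\right).$$
By [18, Theorems 2.1 and 2.2], exact recovery is impossible for $t<I_m(p,q)$ and possible for $t>I_m(p,q)$, where $I_m(p,q)=2^{m-1}(m-1)!/r(1/2)$. We fix $\tau>0$ and write $\mathcal H_m$ for the model with
$$t=\tau I_m(p,q).$$
Thus a larger order is given more revealed hyperedges, in the proportion that exact recovery requires.

**Definition 1.2.** For models $\mathcal E=(P_\sigma)$ and $\mathcal F=(Q_\sigma)$, let
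$$\delta(\mathcal E,\mathcal F)=\inf_{\mathsf K}\ 2^{-n}\sum_\sigma d_{TV}(\mathsf KP_\sigma,Q_\sigma),$$
where $\mathsf K$ ranges over Markov kernels that do not depend on $\sigma$. We say that $\mathcal E$ *simulates* $\mathcal F$ if $\delta(\mathcal E,\mathcal F)\to0$. Two models are *equivalent* if each simulates the other.

If $\mathcal E$ simulates $\mathcal F$, every task with loss in $[0,1]$ can be performed from $\mathcal E$ as well as from $\mathcal F$, up to $o(1)$. If some task can be solved with probability $1-o(1)$ from $\mathcal F$ but only with probability $o(1)$ from $\mathcal E$, then $\delta(\mathcal E,\mathcal F)\to1$.

### 1.2 Summary of main result

Define
$$\tau^*=\tau^*(p,q)=\min_{1/3\le s\le1/2}\frac{(1+s)\,r(1/2)}{4\,r(s)}.$$
The function $r$ is strictly concave and symmetric about $1/2$, so $1/3<\tau^*<3/8$. As $p\downarrow q$, $\tau^*$ tends to $(3+2\sqrt2)/16\approx0.364$. Table 1 gives the phase diagram.

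*Table 1. Comparison of orders $m>m'\ge3$.*

| Region | $\mathcal H_m$ simulates $\mathcal H_{m'}$ | $\mathcal H_{m'}$ simulates $\mathcal H_m$ |
|---|---|---|
| (a) $\tau<1/3$ | no | no |
| (b) $1/3<\tau<\tau^*$ | yes | no |
| (c) $\tau>\tau^*$ | yes | yes |

A censored hypergraph is equivalent to the censored graph when $\tau>\tau^*$, and is not when $\tau<\tau^*$.

Throughout, $c>0$ is a constant that may change from line to line, and "whp" means with probability $1-o(1)$. A quantity is *negligible* if it is smaller than every negative power of $n$.

## 2 Main Results

The orders and the parameters $p,q,\tau$ are fixed as $n\to\infty$.

### 2.1 Sharp threshold for simulating smaller hyperedges

The first result shows that larger hyperedges can be harder even after rescaling.

**Theorem 2.1.** *If $m>m'\ge3$ and $\tau<1/3$, then $\delta(\mathcal H_m,\mathcal H_{m'})\to1$.*

The separating task is to output a short list of labelings that contains $\sigma$. The conditional entropy of $\sigma$ is larger under order $m$ by at least $n^{1-2\tau-o(1)}$, while the log-posterior fluctuates by at most $n^{(1-\tau)/2+o(1)}$. The next result shows that no other task works beyond $1/3$.

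**Theorem 2.2.** *If $m>m'\ge3$ and $\tau>1/3$, then $\delta(\mathcal H_m,\mathcal H_{m'})\to0$.*

### 2.2 Sharp threshold for equivalence

**Theorem 2.3.** *Let $\tau<\tau^*$.*

*(i) If $m>m'\ge3$, then $\delta(\mathcal H_{m'},\mathcal H_m)\to1$.*

*(ii) If $m\ge3$, then $\delta(\mathcal H_m,\mathcal H_2)\to1$.*

Here the separating task rewards statements of the form "at least one of these two guesses is right". Such statements are useful when the two errors are negatively correlated, as they can be for nodes that share a hyperedge. At fixed $\tau$ and $m\ge3$, the number of such pairs is proportional to $m-1$, which gives (i). An edge of a graph couples two nodes twice as strongly as a hyperedge does, which gives (ii).

**Theorem 2.4.** *If $\tau>\tau^*$, then $\mathcal H_m$ and $\mathcal H_{m'}$ are equivalent for all $m,m'\ge2$.*

So the ratio $t/I_m(p,q)$ of [18] captures the whole effect of $m$, for every task, down to $\tau^*$ and no further. We do not treat the critical values of $\tau$, and we do not decide whether the graph simulates the hypergraph below $\tau^*$. No claim is made about running time.

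## 3 Proof of Theorem 2.1

We begin with tools that are used in all four proofs.

### 3.1 Poisson models and scores

Let $\lambda=\tau/r(1/2)$. For a vector $y$ of signs, put $w_a(y)=p_a$ if its entries agree and $w_a(y)=q_a$ otherwise. For $m\ge2$, the model $\mathcal P_m$ is a Poisson process of *items* $(e,a)\in[n]^m\times\{0,1\}$ with intensity
$$\kappa_mw_a(\sigma_e),\qquad \kappa_m=\frac{\alpha}{m!}=\frac{2^{m-1}\lambda\log n}{m\,n^{m-1}}.$$
The model $\mathcal P_1$ has items $(i,y,a)\in[n]\times\{\pm1\}\times\{0,1\}$ with intensity $\lambda w_a(\sigma_i,y)\log n$.

A *mixed model* is a superposition of independent processes of this kind, of bounded orders, whose intensities are multiplied by weights summing to one. Since $w_0+w_1=1$, the likelihood is proportional to the product of the factors $w_a$ over the items. Two nodes are *adjacent* if they share an item. Except with negligible probability, every node lies in at most $\log^2n$ items.

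Call $\sigma$ *balanced* if $|\sum_i\sigma_i|\le\sqrt n\log n$. This holds whp. The estimates in this subsection are uniform over balanced $\sigma$ and over the weights.

The *oracle score* $h_i$ is the log-likelihood ratio of $\sigma_i=+1$ against $\sigma_i=-1$ given all other labels. The *margin* is $g_i=\sigma_ih_i$. With $\omega_a=\log(p_a/q_a)$, in every mixed model
$$g_i=\sum_a\omega_a(N_a-N_a'),$$
where the four counts are independent Poisson variables. Their means are $\lambda p_a\log n$ and $\lambda q_a\log n$, up to relative error $n^{-1/2+o(1)}$. Let $G$ be the same sum with exactly these means. Restricting the counts to be at most $\log^2n$ gives the following stability property.

**(S)** A relative change of $n^{-1/2+o(1)}$ in the four means changes each probability by a relative amount at most $n^{-1/2+o(1)}$, plus a negligible term.

We have $\mathbb Ee^{-sG}=n^{-\lambda r(s)}$. By the Gärtner–Ellis theorem, for each interval $J$ with nonempty interior,
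$$\mathbb P(G/\log n\in J)=n^{-\inf_J\Lambda+o(1)},\qquad\Lambda(x)=\sup_{s\in\mathbb R}\{\lambda r(s)-sx\}.\tag{3.1}$$
This remains true if the means are multiplied by $1+o(1)$.

Let $D=\lambda r'(0)$. The inequality $(a-b)\log(a/b)\ge4(\sqrt a-\sqrt b)^2$ gives $D\ge4\tau$. For $0\le x\le D$ put
$$u(x)=\Lambda(x),\qquad v(x)=\Lambda(-x)=u(x)+x.$$
The function $u$ decreases strictly from $\tau$ to $0$, with slope in $[-1/2,0]$. For $0\le s\le1/2$,
$$(1-s)u(x)+sv(x)\ge\lambda r(s),\quad\text{with equality at }x=\lambda r'(s).\tag{3.2}$$

**Lemma 3.1.** *Fix $\sigma$. Let $F=\sum_SF_S$, where $S$ ranges over nodes and pairs of nodes. Suppose that $F_S\in[0,1]$ depends only on the items meeting $S$, and that it vanishes for nonadjacent pairs. Then $\operatorname{Var}F\le n^{o(1)}\mathbb EF$, up to a negligible term.*

*Proof.* Let $X$ be the process and $\nu$ its intensity. The Poincaré inequality for Poisson processes [13] states that
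$$\operatorname{Var}F\le\int\mathbb E\big(F(X+\xi)-F(X)\big)^2\nu(d\xi).$$
Under the degree bound, adding $\xi$ changes $O(\log^2n)$ terms. So the square is at most $O(\log^2n)\sum_{S\text{ meets }\xi}(F_S(X)+F_S(X+\xi))$. The terms $F_S(X)$ integrate to $O(\log n)\mathbb EF$. By Mecke's formula, the terms $F_S(X+\xi)$ integrate to $\mathbb E\sum_{\xi\in X}\sum_{S\text{ meets }\xi}F_S(X)$. This is $O(\log^2n)\mathbb EF$ plus a negligible term. ∎

Next we estimate the scores by sample splitting, as in [2, 18]. Split a mixed model into $B$ independent *batches* of weight $1/B$, where $B$ is a constant.

**Lemma 3.2.** *(i) Except with probability $e^{-n}$, the maximum likelihood estimate $\tilde\sigma$ from one batch differs from $\sigma$ or $-\sigma$ in at most $n/\sqrt{\log n}$ places.*

*(ii) Give $\tilde\sigma$ the correct global sign. Define $L_i$ like $h_i$, but with $\tilde\sigma$ in place of the other labels, and omitting the batch that gave $\tilde\sigma$ and at most one more. For each $\gamma>0$ and all large $B$, with probability $1-O(n^{-2})$,*
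$$\max_i|L_i-h_i|\le\gamma\log n.$$

*Both parts also hold for $\mathcal H_m$, with the $m$-sets assigned to batches at random.*

*Proof.* (i) Suppose that $\sigma'$ differs from $\sigma$ in $d\le n/2$ places. There is a monochromatic set of at least $n/4$ nodes on which the two agree. A tuple made of one disagreeing node and otherwise of nodes from this set is monochromatic under exactly one of $\sigma,\sigma'$. So the Bhattacharyya coefficient of the two laws is at most $e^{-cd\log n}$, and the same bound is immediate for order one. This coefficient bounds the probability that $\sigma'$ is at least as likely as $\sigma$. The bound also applies to $-\sigma'$. Sum it over the at most $2^n$ labelings with $d>n/\sqrt{\log n}$.

(ii) An item at $i$ contributes equally to $L_i$ and $h_i$ unless it is omitted or contains another node mislabeled by $\tilde\sigma$. Each of these two counts is a Poisson variable or a Bernoulli sum with mean $O(B^{-1}\log n)$. Each item contributes $O(1)$. Chernoff's bound and a union bound finish the proof. ∎

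**Lemma 3.3.** *For $m\ge2$, $\mathcal H_m$ and $\mathcal P_m$ are equivalent.*

*Proof.* Replacing $\alpha$ by $-\log(1-\alpha)$ in $\kappa_m$ changes the law of $\mathcal P_m$ by $O(\alpha^2n\log n)=o(1)$ in squared Hellinger distance. After this change, delete the tuples with a repeated node and keep one random item on each occupied $m$-set. The result is exactly $\mathcal H_m$, and $O(\log^2n)$ items are deleted in expectation.

Conversely, Lemma 3.2 and (3.1) give an estimate from $\mathcal H_m$ with at most $n^{1-c}$ errors up to sign, whp. The positions of the deleted items can be resampled without knowing $\sigma$. The expected number of them that meet a mislabeled node is $O(n^{-c}\log^3n)$. So we may draw their statuses using the estimate. ∎

From now on we work with the Poisson models.

### 3.2 The list decoding task

Let $\tau<1/3$. Condition on the number $k$ of plus signs, assumed to be such that $\sigma$ is balanced. Let $X_s$ be the mixed model with weight $s$ on order $m$ and weight $1-s$ on order $m'$. Put $\imath_s=-\log\mathbb P(\sigma\mid X_s,k)$. We show that, uniformly in $k$,
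$$\operatorname{Var}\imath_s\le n^{1-\tau+o(1)},\qquad\mathbb E\imath_1-\mathbb E\imath_0\ge n^{1-2\tau-o(1)}.\tag{3.3}$$

This proves the theorem. Let $R_k=(\mathbb E\imath_0+\mathbb E\imath_1)/2$. The task is to output, for every $k$, at most $e^{R_k}$ labelings with $k$ plus signs, so that one of them is $\sigma$. Since $1-2\tau>(1-\tau)/2$, whp $\imath_0\le R_k$ and $\imath_1\ge R_k+\log n$. Under order $m'$, list the labelings of posterior probability at least $e^{-R_k}$. Under order $m$, any list contains $\sigma$ with probability at most $1/n+o(1)$.

*Step 1: the variance.* By symmetry, $\mathbb E[\imath_s\mid\sigma]$ is constant. Adding an item on $e$ changes $\imath_s$ by
$$O\big(|\mathbb P(e\text{ monochromatic}\mid X_s,k)-\mathbf 1[e\text{ monochromatic}]|\big).$$
For uniform $e$, the mean square of this difference is at most the error probability of any guess of the indicator. The guess based on the signs of the $L_i$ has error probability at most $n^{-u(\gamma)+o(1)}$, and $\gamma$ is arbitrary. The Poincaré inequality now gives the first part of (3.3).

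*Step 2: pinning.* We use the pinning argument of [15, 17]. Let $K_0=\lceil n^{1/3}\rceil$, choose $K$ uniformly from $\{K_0,\dots,2K_0-1\}$, and reveal the labels of $K$ independent uniform nodes. Let $\pi$ be the resulting posterior and $H_s$ its expected entropy. Then $H_s=\mathbb E\imath_s+O(n^{1/3})$. Put
$$\pi_i=\pi(\sigma_i=+1),\qquad\eta=\frac1n\sum_i\min(\pi_i,1-\pi_i).$$
We claim that
$$\mathbb E\eta=n^{-\tau+o(1)},\qquad\mathbb E\eta^3=o(\mathbb E\eta^2).\tag{3.4}$$

The revealed labels fix the sign of $\tilde\sigma$ except with negligible probability. Also, $\eta$ is at most the posterior mean error fraction of any estimator. So Lemma 3.2(ii) gives the upper bound on $\mathbb E\eta$, for each $K$. Lemma 3.2(i) gives $\mathbb E\eta^3\le\mathbb E\eta^2/\sqrt{\log n}$, up to a negligible term.

For the lower bound, (3.1) and Lemma 3.1 show that whp each community has $n^{1-\tau-o(1)}$ nodes with $g_i\le0$. Greedily choose $M=n^{1-\tau-o(1)}$ of them in each community, all pairwise nonadjacent. Flipping equally many chosen nodes in the two communities preserves $k$ and does not decrease the likelihood. Hence $\imath_s\ge M\log2$ whp. On the other hand, $H_s\le nH_b(\mathbb E\eta)$, where $H_b$ is the binary entropy. This proves (3.4). In particular, $\mathbb E\eta^2\ge n^{-2\tau-o(1)}$.

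*Step 3: the derivative of the entropy.* Let
$$\psi(y)=H_b(q+(p-q)y)-yH_b(p)-(1-y)H_b(q).$$
One more item on $e$ lowers the expected entropy by $\psi(\pi(e\text{ monochromatic}))$. Therefore
$$\frac{dH_s}{ds}=\lambda n\log n\,(\Psi_{m'}-\Psi_m),\qquad\Psi_j=\frac{2^{j-1}}j\,\mathbb E\,\psi\big(\pi(e\text{ monochromatic})\big),\tag{3.5}$$
with $e$ uniform on $[n]^j$.

Let $P$ be the law of $\sigma_e$ under $\pi$, let $Q$ be the product of its marginals, and let $\Delta=\mathrm{KL}(P\|Q)$. Write $a_K$ for the conditional entropy of the label of a random node after $K$ labels are revealed. It is nonincreasing in $K$. By the chain rule and telescoping,
$$\mathbb E\Delta=\mathbb E\sum_{l<j}(a_K-a_{K+l})\le j^2a_{K_0}/K_0\le n^{-\tau-1/3+o(1)}=o(\mathbb E\eta^2).$$

Let $E$ be the set of sign patterns at distance at least two from a mode of $Q$. The marginals of $P$ and $Q$ agree, so $\|P-Q\|_1=O(\sum_E|P-Q|)$. Now use
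$$|P-Q|\le(\sqrt P-\sqrt Q)^2+2\sqrt Q\,|\sqrt P-\sqrt Q|$$
to get $\sum_E|P-Q|\le\Delta+2\sqrt{\Delta\,Q(E)}$. Since $\mathbb EQ(E)\le j^2\mathbb E\eta^2$, replacing $P$ by $Q$ changes $\Psi_j$ by $o(\mathbb E\eta^2)$.

We also have $\psi(y+y')=\psi(y)+\psi(y')+O(yy')$, and the average over $e$ of $\prod_l\pi_{e_l}(1-\pi_{e_l})$ is at most $\eta^j$. For $j\ge3$, (3.4) yields
$$\Psi_j=\frac{2^{j-1}}j\,\mathbb E\Big[\psi\Big(\prod_l\pi_{e_l}\Big)+\psi\Big(\prod_l(1-\pi_{e_l})\Big)\Big]+o(\mathbb E\eta^2).\tag{3.6}$$

*Step 4: concavity.* Put $f(x)=e^x\psi(e^{-x})$ for $x\ge0$. Then $f(0)=0$, and
$$f'(x)=e^x\int_0^{e^{-x}}y|\psi''(y)|\,dy,\qquad y|\psi''(y)|=\frac{(p-q)^2\,y}{(q+(p-q)y)(1-q-(p-q)y)}.$$
The integrand is strictly increasing, so $f''<0$. Consequently
$$f(x)+f(x')-f(x+x')\ge c\min(x,1)\min(x',1).\tag{3.7}$$

Given $\pi$, let $Y_1,Y_2,\dots$ be independent copies of $-\log\pi_i$, where $i$ is drawn with probability $\pi_i/k$. Put $\mu_j=\mathbb E[f(Y_1+\dots+Y_j)\mid\pi]$. The average over $e$ of $\psi(\prod_l\pi_{e_l})$ equals $(k/n)^j\mu_j$.

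By concavity, the increments $\mu_j-\mu_{j-1}$ are nonincreasing, so $0\le\mu_j\le j\mu_1=O(\eta)$. Since
$$\mathbb E[\min(Y_1,1)\mid\pi]\ge\frac1n\sum_i\pi_i(1-\pi_i)\ge\eta/2,$$
(3.7) shows that the first increment exceeds the second by at least $c\eta^2$. Hence
$$\frac{\mu_{m'}}{m'}-\frac{\mu_m}m\ge\Big(\frac1{m'}-\frac1m\Big)c\eta^2.$$

Replacing $2k/n$ by $1$ in (3.6) costs $O(n^{-1/2}\log n)\,\mathbb E\eta=o(\mathbb E\eta^2)$. The second term of (3.6) is treated in the same way as the first. Thus $\Psi_{m'}-\Psi_m\ge c\,\mathbb E\eta^2$. Integrating (3.5), and using $1/3<1-2\tau$, completes the proof of (3.3). ∎

## 4 Proof of Theorem 2.2

If $\tau>1$, recover the labels and resample. So let $1/3<\tau\le1$.

In this section and in Section 6, kernels are allowed to know $\sigma_1$. This loses nothing: the laws of $\mathcal H_m$ and $\mathcal H_{m'}$ depend only on $\pm\sigma$, so the final kernel can be run as if $\sigma_1=+1$. By exchangeability, $\sigma_1$ fixes the sign of $\tilde\sigma$ whp.

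**Proposition 4.1.** *$\mathcal P_m$ simulates $\mathcal P_{m'}$ if $m>m'\ge3$, and also if $m>m'=1$.*

We convert the $B$ batches one at a time. It suffices to replace one batch of order $m$ by an output with the following property: whp, given $\sigma$ and the other batches, its law is within $o(1)$ of that of a batch of order $m'$. The other batches may have any orders.

### 4.1 Classes of nodes

Compute the scores $L_i$ from the other batches. Put $\hat\sigma_i=\operatorname{sgn}L_i$, and let $W=\{i:\hat\sigma_i\ne\sigma_i\}$ be the set of *wrong* nodes.

Fix a small $\gamma>0$, and then a large $B$. Let $\ell^*=\lceil1.2/\gamma\rceil$. The *level* of $i$ is $\min(\lfloor|L_i|/(\gamma\log n)\rfloor,\ell^*)$. A *class* $C$ consists of all nodes with a given level and a given value of $\hat\sigma_i$. Write $\epsilon_C=|C\cap W|/|C|$.

Let $u_\ell=u((\ell+1)\gamma)$ and $v_\ell=v(\ell\gamma)$, both computed with $\lambda(1-2/B)$ in place of $\lambda$. They are within $O(\gamma)$ of $u(\ell\gamma)$ and $v(\ell\gamma)$. We have $D>4/3$, and $u+v\ge2\tau$ by (3.2). So $v_{\ell^*}>1$, $3v_0>1$, and
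$$0<u_\ell<v_0<1,\qquad v_0+u_\ell+v_\ell>1\qquad(\ell<\ell^*).\tag{4.1}$$

**Lemma 4.2.** *Whp, level $\ell^*$ has no wrong node, and every class $C$ of level $\ell<\ell^*$ satisfies*
$$|C|=n^{1-u_\ell+o(1)},\qquad|C\cap W|\le n^{1-v_\ell+o(1)},$$
*with equality in the second bound if $v_\ell<1$. The other batches also give estimates $\hat\epsilon_C$ such that whp*
$$|\hat\epsilon_C-\epsilon_C|\le n^{o(1)}\sqrt{|C\cap W|+1}\,/\,|C|.\tag{4.2}$$

*Proof.* Condition on $\sigma$ and $\tilde\sigma$. The statements on sizes follow from (3.1), Markov's inequality and Lemma 3.1.

The mean $\mu$ of $|C\cap W|$ is a known function of the $2\times2$ table that counts nodes by $(\sigma_i,\tilde\sigma_i)$. To estimate the table, take a batch used for the scores and a sign $y$. Count its items of status $1$ whose nodes all have $\tilde\sigma_i=y$; for order one, count only items $(i,y,1)$. This count has standard deviation $O(\sqrt{n\log n})$. Near the true table, its mean grows with slope of order $\log n$ in $\#\{i:\sigma_i=\tilde\sigma_i=y\}$. So the table can be estimated to within $\sqrt n$ whp.

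By (S), the resulting estimate of $\mu$ has error at most $n^{-1/2+o(1)}\mu+o(1)\le n^{o(1)}\sqrt{\mu+1}$. By Lemma 3.1, $|C\cap W|$ is whp within the same distance of $\mu$. ∎

Condition on $\sigma$ and the other batches, and assume the conclusions of the lemma. Then $\epsilon_C\le n^{-c}$, and at most $n^{1-c}$ nodes lie below level $\ell^*$. Moreover $\zeta=|W|/n$ satisfies
$$\zeta^2|W|\le n^{1-3v_0+o(1)}\le n^{-c}.\tag{4.3}$$

### 4.2 Cutting items into pieces

The *type* of an item records its status, the classes $C_1,C_2,\dots$ of its coordinates, and, for order one, the sign $y$. Number the coordinates according to a fixed ordering of the classes, chosen so that the levels satisfy $\ell_1\le\ell_2\le\cdots$.

Let $z$ be the binary vector that marks the wrong coordinates. The factor $w_a$ of the item is a known function $w(z)$ of its type and $z$. Given the number of items of each type, the items are independent, and the law of $z$ is proportional to
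$$w(z)\prod_j\epsilon_{C_j}^{z_j}(1-\epsilon_{C_j})^{1-z_j}.$$
Given $z$, the coordinates are independent and uniform on $C_j\cap W$ or $C_j\setminus W$.

We use two sorts of pieces.

- A *single* of kind $(C,b)$ is a random node of $C$, where wrong nodes have weight $b$ and the others have weight $1$. Singles with $b=1$ can be generated freely.
- A *pair* of kind $(C_1,C_2,w')$ is a random element of $C_1\times C_2$ with weight $w'(z_1,z_2)$.

The *weight* of coordinate $j$ of an item is $b_j=w(\mathbf e_j)/w(0)\in\{1,p_a/q_a,q_a/p_a\}$, where $\mathbf e_j$ is the $j$th unit vector. Call a type *linked* if $v_{\ell_1}+v_{\ell_2}\le1$ and $w'(z_1,z_2)=w(z_1,z_2,0,\dots,0)$ is not constant. Types of order one are unlinked.

**Lemma 4.3.** *At total variation cost $o(1)$, we may assume that all items of a batch consist of independent pieces. The first two coordinates of a linked item form a pair of kind $(C_1,C_2,w')$, and every other coordinate is a single of kind $(C_j,b_j)$.*

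*Proof.* The true weight $w(z)/w(0)$ and the product weight are bounded above and below. They agree when $z$ has at most one nonzero entry, and also at $z=\mathbf e_1+\mathbf e_2$ unless $v_{\ell_1}+v_{\ell_2}>1$. So the cost per item is $O(\sum\epsilon_{C_j}\epsilon_{C_k})$, summed over the remaining $j<k$.

Multiply by the expected number of items of the type, which is $O(n\log n\prod_j(|C_j|/n))$. If $(j,k)=(1,2)$, the result is at most $n^{1-v_{\ell_1}-v_{\ell_2}+o(1)}=o(1)$. If $k\ge3$, we may assume $\ell_k<\ell^*$. Choose $i\in\{1,2\}\setminus\{j\}$. Since $\ell_i\le\ell_k$, the result is at most
$$n^{1-v_{\ell_j}-u_{\ell_i}-v_{\ell_k}+o(1)}\le n^{1-v_0-u_{\ell_k}-v_{\ell_k}+o(1)},$$
which is $o(1)$ by (4.1). ∎

We need three facts about the numbers of pieces.

**(a) The type counts of the new batch can be generated.** They are independent Poisson variables. The mean for a type is $O(|C_j|\log n)$ for each of its classes. Using $\hat\epsilon$ in place of $\epsilon$ changes it by a relative amount $O(\sum_j|\hat\epsilon_{C_j}-\epsilon_{C_j}|)$. By (4.2), the squared Hellinger error is at most $n^{o(1)}\sum_j(\epsilon_{C_j}+1/|C_j|)=o(1)$.

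**(b) The number of coordinates of each weight hardly depends on the order.** Count all coordinates in $C$, including those in pairs. A coordinate has weight $q_a/p_a$ when all other coordinates share its estimated sign. For every order, the expected number of these is
$$\frac{\lambda\log n}B\big(p_a|C\setminus W|+q_a|C\cap W|\big)\big(1+O(\zeta+n^{-1/2}\log n)\big).$$
The same holds with $p_a$ and $q_a$ exchanged when all other coordinates have the opposite sign. Hence, for each weight $b\ne1$, the counts in the old and new batches are whp of order $|C|\log n$, and they differ by at most
$$M_C=n^{o(1)}\big(\zeta|C|+\sqrt{|C|}\big).$$

**(c) Larger orders have more pairs.** Let the order be $j\ge3$. In a linked item the last $j-2$ coordinates have a common estimated sign $y$. The kind of its pair is determined by $(C_1,C_2,y,a)$. Almost all nodes have level $\ell^*$, and
$$\kappa_j\,j(j-1)(n/2)^{j-2}=2(j-1)\lambda\log n/n.\tag{4.4}$$
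So the expected number of pairs of a given kind is $(j-1+o(1))|C_1||C_2|\log n/n$, times a positive constant that does not depend on $j$. It tends to infinity, because $u_{\ell_1}+u_{\ell_2}<v_{\ell_1}+v_{\ell_2}\le1$.

For every order, including two, whp there are $O(|C_1||C_2|\log n/n)$ pairs of each kind. They contain at most $n^{-c}|C|$ coordinates from any class $C$.

### 4.3 Reassembly

Generate the new type counts by (a). By (c), the old batch whp contains all the pairs that the new one needs; if $m'=1$, none are needed. Set these pairs aside, and break the remaining pairs into their two coordinates.

For each $(C,b)$ with $b\ne1$, form a pool from the old singles of this kind and the loose coordinates of this class and weight. Bring the pool to the required size $N$ by discarding singles or by adding uniform nodes of $C$. By (b), at most $M_C$ changes are needed. Then shuffle each pool. Hiding imperfect samples by shuffling is an idea from sample amplification [5].

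We claim that the pools are jointly within $o(1)$ of independent sequences of singles. Given which entries are wrong, all entries are independent and uniform on the appropriate sets. So it suffices to compare the numbers of wrong entries.

Consider one pool, and let $\varepsilon\asymp\epsilon_C$ be the probability that a single is wrong. Suppose that $M$ entries are loose or added, so that $M\le n^{-c}N$. Let $Y$ be the number of these that are wrong. The actual number of wrong entries is $Z+Y$, where $Z\sim\mathrm{Bin}(N-M,\varepsilon)$. The ideal number is $Z+Y'$, where $Y'\sim\mathrm{Bin}(M,\varepsilon)$.

The variables $Z$ of different pools are independent of each other and of all the $Y$. A unit shift changes the law of $Z$ by $O((N\varepsilon)^{-1/2})$. So the total error is at most the sum over pools of $O(\mathbb E|Y-Y'|/\sqrt{N\varepsilon})$, and pools with $\varepsilon=0$ contribute nothing.

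Both $Y$ and $Y'$ have variance $O(M\varepsilon)$. An added node has bias $O(\epsilon_C)$. A loose coordinate whose partner lies in $C'$ has bias $O(\epsilon_C\epsilon_{C'})$. By (c), the total bias is $O(\epsilon_C(M_C+\zeta|C|\log n))$. Therefore
$$\frac{\mathbb E|Y-Y'|}{\sqrt{N\varepsilon}}\le O\big(\sqrt{M/N}\big)+n^{o(1)}\big(\zeta\sqrt{|W|}+\sqrt{\epsilon_C}\big)=o(1),$$
by (4.3). This proves the claim.

Finally, assemble the new items from the pairs, the pools and fresh singles of weight $1$. By Lemma 4.3 the output has the required law, up to $o(1)$. This proves Proposition 4.1 and Theorem 2.2. ∎

## 5 Proof of Theorem 2.3

The constant $\tau^*$ enters through the following lemma.

**Lemma 5.1.** *If $\tau>\tau^*$, then $\max\{2u(x)+v(x),2v(x)\}>1$ for all $x\in[0,D]$. If $\tau<\tau^*$, this maximum is less than $1$ at $x=\lambda r'(s)$ for some $s\in[1/3,1/2)$.*

*Proof.* Suppose that $2u+v\le1$ and $2v\le1$ at some $x$. For every $s\in[1/3,1/2]$, (3.2) gives
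$$\lambda r(s)\le\frac{1-s}2(2u+v)+\frac{3s-1}2v\le\frac{1+s}4.$$
Hence $\tau\le\tau^*$.

Now let $\tau<\tau^*$, so that $\lambda r(s)<(1+s)/4$ on $[1/3,1/2]$. Evaluate $u$ and $v$ at $\lambda r'(s)$, where (3.2) is an equality. If $v\le2u$ at $s=1/3$, then $2v\le2u+v=3\lambda r(1/3)<1$. Otherwise $v=2u$ at some $s\in(1/3,1/2)$, because $v=u$ at $s=1/2$. There $(1+s)u=\lambda r(s)$, so $2u+v=2v=4u<1$. ∎

Let $\tau<\tau^*$, fix $s$ and $x$ as in the lemma, and write $u=u(x)$ and $v=v(x)$. Put $\chi=1-u-v$. Choose $\gamma>0$ with $\gamma<x$, $x+3\gamma<D$ and $2v+4\gamma<1$. Since $x=v-u$,
$$\chi>\max\Big\{x,\ \frac{1-v}2,\ \frac{1-2u+4\gamma}2\Big\}.\tag{5.1}$$

Let $g^*$ be the value of $G$ at the counts
$$N_a=\lfloor\lambda p_a^{1-s}q_a^s\log n\rfloor,\qquad N_a'=\lfloor\lambda p_a^sq_a^{1-s}\log n\rfloor.$$
By Stirling's formula these counts have probability $n^{-u+o(1)}$, and so do counts that differ from them by $O(1)$. Put $\theta=e^{-g^*}\asymp n^{-x}$.

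### 5.1 The task

Let $\omega^*=\max_a|\omega_a|$. Take $\beta=1$ for part (i) and $\beta=e^{\omega^*}$ for part (ii). A *rule* partitions the nodes into *blocks*, which are singletons and at most $n^{1-2u+4\gamma}$ pairs. It then acts on each block.

- On a singleton it either abstains at cost $\theta$, or guesses the label and pays $1$ if the guess is wrong. This is the classical reject option [7].
- On a pair it pays $\theta$ and excludes one of the four sign patterns. It pays a further $\beta/\theta$ if the excluded pattern is the true one.

The task is to keep the total cost, evaluated at $\sigma$ or at $-\sigma$, below a prescribed budget.

For a node or pair $S$, let $\pi_S$ and $\mathbb E_S$ be the law of $\sigma_S$ and its expectation, given the data and all other labels. Put
$$\epsilon_i=\frac1{1+e^{|h_i|}},\qquad\phi_i=\min(\theta,\epsilon_i),\qquad\Phi=\sum_i\phi_i.$$
Thus $\phi_i$ is the smallest expected cost of the singleton $i$ under $\pi_{\{i\}}$. Define the *gain* of a pair $S=\{i,j\}$ by
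$$\Gamma_S=\Big(\mathbb E_S(\phi_i+\phi_j)-\theta-\frac\beta\theta\min_y\pi_S(y)\Big)_+.$$
Let $\Gamma$ be the sum of the gains of all pairs, and put $\Gamma_S=0$ for singletons. For $a,b\ge0$,
$$\min(\theta,a)+\min(\theta,b)\le\theta+ab/\theta.\tag{5.2}$$
So $\Gamma_S=0$ whenever $\pi_S$ is a product measure.

Whp no two nodes share more than two items. Then each $\pi_S$ is within a constant factor of a product measure. If $\epsilon_i\ge\epsilon_j$, the definition of the gain shows that
$$\Gamma_S>0\quad\Longrightarrow\quad\epsilon_i\asymp\theta\ \text{ and }\ \Gamma_S=O(\phi_j).\tag{5.3}$$

Write $\phi(G)=\min(\theta,1/(1+e^{|G|}))$. We have $\mathbb P(G=-g)=e^{-g}\mathbb P(G=g)$, so (3.1) gives
$$\mathbb E\phi(G)=n^{-v+o(1)},\qquad\mathbb E\big[\phi(G);|G|>(x+\gamma)\log n\big]\le n^{-v-c}.\tag{5.4}$$
Let $\bar\Phi=n\mathbb E\phi(G)$, which does not depend on the order. By (S), Lemma 3.1 and (5.1), whp $|\Phi-\bar\Phi|\le n^{\chi-c}$.

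**Lemma 5.2.** *Fix $k$, and let $f_1,\dots,f_k:\mathbb R\to[0,1]$ be functions that may depend on $n$. There is a constant $C_0$ such that whp, up to a negligible term,*
$$\sum_{i_1,\dots,i_k}\prod_lf_l(g_{i_l})\le n^{1+o(1)}\prod_l\mathbb E\sup_{|b|\le C_0}f_l(G+b).$$
*The sum is over distinct nodes that form a connected set under adjacency.*

*Proof.* Fix the nodes. The items containing at least two of them make them connected with probability at most $n^{1-k+o(1)}$. If no pair shares more than two items, these items change each margin by $O(1)$. The remaining contributions to the $k$ margins are independent of these items and of each other, and (S) applies to them. Sum over the nodes and use Markov's inequality. ∎

### 5.2 The optimal cost

**Proposition 5.3.** *For every order, every rule whp has cost at least $\bar\Phi-\Gamma-n^{\chi-c}$. Some rule whp has cost at most $\bar\Phi-\Gamma+n^{\chi-c}$.*

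*Proof.* Fix a rule and evaluate it at $\sigma$. For each block $S$, put
$$Y_S=\operatorname{cost}(S)-\sum_{i\in S}\phi_i,\qquad d_S=\mathbb E_SY_S+\Gamma_S\ge0,$$
and let $d=\sum_Sd_S$. For a singleton, $\mathbb E_SY_S^2\le d_S+2\phi_i$. For a pair, $\mathbb E_SY_S^2=O(d_S/\theta+1)$.

Color the blocks with $O(\log^2n)$ colors so that no item meets two blocks of one color. Given the data and the labels outside a color, the blocks of that color are independent with laws $\pi_S$. Apply Chebyshev's inequality to each color. Whp,
$$\Big|\sum_S(Y_S-\mathbb E_SY_S)\Big|\le n^{o(1)}\sqrt{d/\theta+\Phi+n^{1-2u+4\gamma}}\le\frac d2+n^{\chi-c},$$
where the last step uses the arithmetic–geometric mean inequality and (5.1). Hence
$$\Big|\operatorname{cost}-\bar\Phi+\sum_{\text{blocks }S}\Gamma_S-d\Big|\le\frac d2+n^{\chi-c}.\tag{5.5}$$
This gives the lower bound at $\sigma$. Applying it to the rule with all signs reversed gives it at $-\sigma$.

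For the upper bound, take scores with $\max_i|L_i-h_i|\le\gamma\log n$, up to a global sign. Estimate each $\pi_S$ by substituting $\operatorname{sgn}L$ for the labels outside $S$. Let $U=\{i:|L_i|\le(x+2\gamma)\log n\}$. Use as pairs the two-node connected components of $U$ that have positive estimated gain. On each block, take the action that is optimal for the estimated law. By Lemma 5.2 the number of pairs is whp at most $n^{1-2u+3\gamma+o(1)}$, which is allowed.

Call a node *weak* if its margin is at most $\gamma\log n$. Only weak nodes can be mislabeled. By Lemma 5.2, whp every node has $O(1)$ weak neighbors, so every estimated law is within a constant factor of $\pi_S$. It follows that $d_S=O(\sum_{i\in S}\phi_i)$. If $S$ has no weak neighbor outside it, the estimated law is exact and $d_S=0$. Lemma 5.2 and (5.4) give
$$d\le n^{1-v-u(\gamma)+o(1)}\le n^{\chi-c}.$$

A pair with $\Gamma_S>0$ is used unless it is adjacent to a third node of margin at most $(x+3\gamma)\log n$, or one of its nodes has $|h_j|>(x+\gamma)\log n$. By (5.3), (5.4) and Lemma 5.2, the gains lost in these two cases total at most $n^{\chi-u(x+3\gamma)+o(1)}$ and $n^{\chi-c}$ respectively. Now (5.5) gives the upper bound. ∎

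### 5.3 The total gain

The expected number of pairs that share two or more items, or an item with a repeated node, is $O(\log^2n)$. We may ignore them.

Let $i,j$ share one item. Relative to a reference pattern, write the weights of $\pi_{\{i,j\}}$ as $1,a,b,abe^J$, according to whether neither node, $i$, $j$ or both are flipped. The coupling $J$ depends on the order as follows.

- For order at least three, $|J|\in\{|\omega_0|,|\omega_1|\}$ if the other nodes of the item have a common label, and $J=0$ otherwise. A monochromatic item of status $0$ has $J=\omega_0<0$ relative to the true labels.
- For order two, some status and some pair of true labels give $J=-2\omega^*$ relative to the true labels.

If $g_i=g_j=g^*$, then $a=b=\theta$ relative to the true labels, and
$$\Gamma_{\{i,j\}}\ge\theta\,(1-\beta e^J-o(1)).\tag{5.6}$$
For each fixed status and label pattern of the shared item, the expected number of such pairs is $n^{1-2u+o(1)}$. Note that $\theta n^{1-2u}\asymp n^\chi$.

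*Part (i).* Let the order be $k\ge3$. By (4.4), nodes $i,j$ share an item of status $a$ whose other nodes all have label $y$ with probability
$$(2+o(1))(k-1)\lambda\,w_a(\sigma_i,\sigma_j,y)\log n/n.$$
The gain is a function of $(\sigma_i,\sigma_j,y,a)$ and of the contributions of the other items to the two margins. These contributions are independent, and (S) lets us replace them by copies of $G$. Hence
$$\mathbb E[\Gamma\mid\sigma]=(k-1+o(1))Z_n,$$
where $Z_n$ depends neither on $k$ nor on the balanced labeling $\sigma$. By (5.6) with $J=\omega_0$, we have $Z_n\ge n^{\chi-o(1)}$. By Lemma 3.1, $\Gamma=(k-1+o(1))Z_n$ whp.

Set the budget to $\bar\Phi-(m-3/2)Z_n$. By Proposition 5.3, order $m$ meets it whp, while order $m'$ meets it with probability $o(1)$.

*Part (ii).* For order two, (5.6) with $J=-2\omega^*$ and Lemma 3.1 give $\Gamma\ge n^{\chi-o(1)}$ whp.

For order $m\ge3$, take a pair with positive gain and use its most likely pattern as the reference. By (5.3), $a,b=O(\theta)$. Since $\beta e^J\ge1$, (5.2) gives
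$$\Gamma_S\le\min(\theta,a)+\min(\theta,b)-\theta-ab/\theta+O(ab)=O(ab).$$
This improves the bound in (5.3) by a factor $\theta$. By Lemma 5.2, whp $\Gamma\le n^{\chi-x+o(1)}$. For small $c'>0$, the budget $\bar\Phi-n^{\chi-c'}$ separates the two models. ∎

## 6 Proof of Theorem 2.4

We may assume that $\tau^*<\tau\le1$. By Lemma 3.3 and Proposition 4.1, it suffices to show that $\mathcal P_1$ simulates $\mathcal P_m$ for each $m\ge2$.

The model $\mathcal P_1$ contains no pairs, so we must build them. This can be done if the true label of one node of each pair is known. A *certificate* for node $i$ is a token that displays $\sigma_i$. We first show that some certificates come for free.

**Lemma 6.1.** *Let $c_0>0$. Extend $\mathcal P_1$ by independently giving each node with $|h_i|=x\log n$, $x\le1$, a Poisson number of certificates with mean*
$$\rho(x)=n^{-(1-v(x))_+/2-c_0}.$$
*Then $\mathcal P_1$ simulates the extended model.*

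*Proof.* The nodes are independent given $\sigma$, so we need a kernel for one node with squared Hellinger error $o(1/n)$. We disguise a few nodes whose labels are certain as uncertain nodes. To make room for them, we move some uncertain nodes slightly upward.

Fix $\gamma<\min(c_0,1)/10$ and let $k^*=\lceil1.2/\gamma\rceil$. Assign a node to the bin $\min(\lfloor|h|/(\gamma\log n)\rfloor,k^*)$. Let $y=\operatorname{sgn}h$, with ties broken by a fair coin. Let $f_k$ and $\bar f_k$ be the probabilities of landing in bin $k$ with $y$ right and with $y$ wrong. By (3.1), $f_k$ increases with $k$, $f_{k^*}\to1$, and $\bar f_k=n^{-v(k\gamma)+o(1)}$.

It suffices to reveal the label of a node in bin $k<k^*$ with probability
$$\rho_k=n^{-(1-v(k\gamma))_+/2-c_0/2}.$$
Indeed, $\rho_k$ exceeds $\rho(x)$ on that bin, so the Poisson count can then be generated. Put $F_k=\sum_{j\le k}\rho_jf_j=O(\rho_kf_k)$. The kernel makes two kinds of moves.

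- A node in bin $k<k^*$ is moved up with probability $F_k/f_k$. Its data are redrawn from the law for label $y$, conditioned on bin $k+1$ and sign $y$.
- A node in bin $k^*$ is moved to bin $k<k^*$ with probability $\rho_k(f_k+\bar f_k)/f_{k^*}$. Its data are redrawn from the law for label $y$, conditioned on bin $k$, and $y$ is declared as its label.

Events in which a node with the wrong sign starts or ends in bin $k^*$ have probability $o(1/n)$, and we ignore them. The certified outputs then have exactly the desired law. So do the uncertified outputs with the right sign in bins $k<k^*$, because $f_k-F_k+F_{k-1}=(1-\rho_k)f_k$.

Consider the uncertified outputs with the wrong sign in bin $k<k^*$. The likelihood ratio $e^{|h|}$ varies by a factor at most $n^\gamma$ on the bin, and $\bar f_{k-1}/\bar f_k\le n^{\gamma+o(1)}$. So their density has relative error at most $\rho_kn^{2\gamma+o(1)}$. Their contribution to the squared Hellinger distance is at most
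$$\bar f_k\rho_k^2\,n^{4\gamma+o(1)}\le n^{-1-c_0+4\gamma+o(1)}=o(1/n).$$
Finally, the mass of bin $k^*$ is off by $\sum_k\rho_k\bar f_k$, whose square is $o(1/n)$. ∎

By Lemma 5.1 there is $c_0\in(0,1/20)$ with $\max(2u+v,2v)\ge1+8c_0$ on $[0,D]$. Use the construction of Section 4, with $\gamma$ small compared with $c_0$. A linked type has $2v_{\ell_1}\le1$ and $v_{\ell_2}\le1-v_0<2/3$. Therefore
$$2u_{\ell_1}+v_{\ell_2}\ge2u_{\ell_1}+v_{\ell_1}\ge1+6c_0.\tag{6.1}$$

*Step 1: conversion with certificates.* Suppose for now that each conversion is given fresh certificates. Each node of a level $\ell$ with $v_\ell<2/3$ receives a Poisson number of them, with mean
$$\rho'_\ell=n^{-(1-v_\ell)/2-2c_0}.$$
Given their numbers, the certificates in a class $C$ are independent uniform samples from $C\cap W$ and from $C\setminus W$, and we know which are which.

Generate the new type counts as before. To build a pair of kind $(C_1,C_2,w')$, first draw $z_2$ from its marginal law. Take the second node from an unused certificate in $C_2$ with this value of $z_2$. Take the first node to be a single of kind $(C_1,w'(1,z_2)/w'(0,z_2))$. This gives exactly the law of the pair. Three things remain to be checked.

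First, the marginal law of $z_2$ must be computed from $\hat\epsilon$. We have $\mathbb P(z_2=1)\asymp\epsilon_{C_2}$, and the error in this probability is
$$O\big(|\hat\epsilon_{C_2}-\epsilon_{C_2}|+\epsilon_{C_2}|\hat\epsilon_{C_1}-\epsilon_{C_1}|\big).$$
By (4.2), the $\chi^2$-divergence per draw is at most $n^{o(1)}(1/|C_1|+1/|C_2|)$. There are at most $n^{-c}\min(|C_1|,|C_2|)$ draws, so the total error is $o(1)$.

Second, there are enough certificates. Let $V$ be $C_2\cap W$ or $C_2\setminus W$. Whp the demand from $V$ is at most $n^{-u_{\ell_1}+o(1)}|V|$. By (6.1), this is at most $n^{-c_0+o(1)}\rho'_{\ell_2}|V|$. The supply is Poisson with mean $\rho'_{\ell_2}|V|\ge n^{1/6-2c_0-o(1)}$.

Third, there are enough singles. The first node of a pair needs a kind other than the one counted in (b) only when $z_2=1$. Whp this happens at most $n^{o(1)}\zeta|C_1|$ times in class $C_1$. So each pool is short by at most $M_C$, and Section 4.3 applies. Surplus singles, at most $n^{-c}|C|$ from each class $C$, are discarded.

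Thus, with these certificates, $B$ conversions turn $\mathcal P_1$ into $\mathcal P_m$.

*Step 2: a conversion changes every oracle score by $O(1)$ whp.* An old item of weight $b$ at node $i$ contributes $-\hat\sigma_i\log b$ to $h_i$. A coordinate of weight $b$ in a new item contributes the same amount, unless another coordinate of that item is wrong or equals $i$. So $h_i$ changes only through such items, discarded singles, added uniform nodes and certificates.

Each of these four sources is a Poisson process, or a sequence of independent draws, that hits a given node at most $n^{-c}$ times in expectation. For the first source, we use that the output is within $o(1)$ of a genuine batch. The probability of $k$ hits is $O(n^{-ck})$. A union bound with a large constant $k$ proves the claim.

*Step 3: supplying the certificates.* Apply Lemma 6.1 once, at the start, and let $h_i^0$ be the oracle scores of its output. Split its certificates at random into $B$ parts, one for each conversion. Given $\sigma$, the initial data and all earlier conversions, the current part has independent Poisson counts with the known means $\rho(|h_i^0|/\log n)/B$.

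In the procedure of Step 1, whp $\max_i|L_i-h_i^0|\le2\gamma\log n$ at every conversion, by Step 2 and Lemma 3.2. On this event, each node of a level $\ell$ with $v_\ell<2/3$ satisfies
$$\rho(|h_i^0|/\log n)/B\ge n^{-(1-v_\ell)/2-c_0-O(\gamma)}\ge\rho'_\ell.$$
Independent thinning then gives exactly the certificates assumed in Step 1. So the actual procedure can be coupled to agree with that of Step 1 whp. This proves Theorem 2.4. ∎
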